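# The Rank Ceiling of Dual Memory Retrieval: How Many Directions Two Temperatures Can Hold

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax dual memory retrieval moves each representation along the difference of two retrievals from the current representation distribution, taken at temperatures $\tau<T$. We ask how many directions this rule can keep occupied when neither the embedding dimension nor the memory size is limited. At $\tau=0$, every stable equilibrium has full rank. We prove that at every $\tau>0$, the rank of a stable equilibrium is bounded by a function of the two temperatures alone. Here stability includes stability against the splitting of clusters. For fixed $T$ and $\tau\to0$, the largest stable rank is $e^{\Theta(1/\tau)}$. For the reciprocal of the top eigenvalue of the second moment we find the exact exponent: its largest stable value is $e^{1/\tau}$ up to powers of $\tau$. The results need no symmetry, independence or moment assumption. The linearized flow need not be self-adjoint, so the proof replaces the usual Hessian test by a trace inequality for non-normal operators.

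## 1 Introduction

Dual memory retrieval (DMR; Anonymous, 2027) writes the gradient of a self-supervised loss as a difference of two retrievals from one memory. In its softmax family, the positive is retrieved at a temperature $\tau$ and the view at a higher temperature $T$. The limit $\tau=0$ corresponds to InfoNCE with stop-gradients. A positive $\tau$ gives a sharpened soft target, as in ReSSL and DINO (Zheng et al., 2021; Caron et al., 2021).

The gap between the temperatures is meant to make empty directions grow. The DMR paper proves this for the softmax family at $\tau=0$, assuming independent coordinates. For its spectral family, it finds that a positive level damps weak directions and, under a moment factorization, limits the rank of uniform configurations. It observes that softmax retrieval has no corresponding damping factor. One might therefore expect two positive temperatures to fill any embedding space, given enough stored items.

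We show that no stable equilibrium does so in high dimension. The following heuristic explains why. At $\tau=0$, a query retrieves its own copy however little mass that copy carries. At $\tau>0$, the copy is favored over an orthogonal item only by the factor $e^{1/\tau}$. When far more than $e^{1/\tau}$ directions are occupied, nearly orthogonal items dominate both retrievals. Their difference is then close to $(1/\tau-1/T)Cx$, where $C$ is the covariance and $x$ the query. This field moves variance into the directions that already have the most.

Two obstacles separate this heuristic from a theorem. An equilibrium can mix many scales of variance and can lie arbitrarily close to a single point. Also, the two softmax kernels are reversible with respect to different measures, so a direction of instantaneous growth does not by itself imply instability.

**Contributions.**

- We bound the rank of every stable equilibrium by a function of $\tau$ and $T$ alone. At $\tau=0$, stability instead forces full rank.
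- For fixed $T$, we determine the smallest top eigenvalue that a stable second moment can have, up to powers of $\tau$. With an additional logarithmic factor in the dimension, the bound covers every linearly stable finite batch.
- We give an instability argument that needs no energy function. It compares a trace over many linear deformations with the trace norm of the non-self-adjoint part of the linearization.

## 2 Related work

**Collapse in self-supervised learning.** The repulsive part of the limiting contrastive loss is minimized by the uniform distribution in every dimension (Wang & Isola, 2020). Jing et al. (2022) trace dimensional collapse to augmentation strength and to the implicit regularization of the encoder. Arbel et al. (2026) classify the stable equilibria of self-distillation with a regularized linear predictor. There the rank is limited by the canonical correlations of the data and by the regularization. Our ceiling arises for free, perfectly aligned representations with no regularizer.

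**Interacting particles.** Self-attention on the sphere at one temperature is a gradient flow in a weighted metric (Geshkovski et al., 2025). Stable states of such systems are studied by averaging the Hessian over tangent perturbations (Markdahl et al., 2018; McRae & Boumal, 2024; Criscitiello et al., 2024). Our test fields adapt that idea by multiplying the constant directions used there by linear functions.

The closest result is Theorem 9 of Criscitiello et al. (2024): ascent on the sum of squared inner products has only rank-one local maxima. That flow is the leading term of the heuristic above. Other work restricts the Hausdorff dimension of local minimizers (Balagué et al., 2013) or proves singularity and atomicity of stationary measures (Álvarez-López et al., 2026). We know of no earlier dimension-free rank bound for the two-temperature flow.

**Non-normal stability.** Chasnov et al. (2020) obtain instability criteria for games by splitting the Jacobian into symmetric and skew parts. Our Lemma 4 is a form of Matsaev's classical theorem on the real and imaginary parts of Volterra operators (Gohberg & Krein, 1970). We include a proof by M. Riesz's even-power argument and claim no novelty for that lemma.

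## 3 The rank ceiling

### 3.1 Retrieval from the representation distribution

Let $\mu$ be a probability measure on $\mathbb S^{d-1}$, such as the empirical measure of a batch. We index retrievals by *inverse* temperature and put $a=1/\tau>b=1/T>0$. For $\kappa\ge0$, define

$$Z_\kappa(x)=\int e^{\kappa\langle x,y\rangle}d\mu(y),\qquad p_\kappa(x,y)=\frac{e^{\kappa\langle x,y\rangle}}{Z_\kappa(x)},\qquad R_\kappa(x)=\int y\,p_\kappa(x,y)\,d\mu(y).$$

Let $C_\kappa(x)$ be the covariance of $y$ under $p_\kappa(x,\cdot)\mu$, and let $\Pi_x=I-xx^\top$.

We use the model of the DMR paper. Representations are free points, the two views coincide, and the memory is the current distribution $\mu$. Each representation follows

$$\dot x=\Pi_x\big(R_a(x)-R_b(x)\big).\tag{1}$$

Aligned configurations are invariant under the two-view flow, so an instability of (1) is also an instability of that flow.

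Write $\Sigma=\int xx^\top d\mu$. The *rank* of $\mu$ is the rank of $\Sigma$, and its *intrinsic dimension* is $\operatorname{tr}\Sigma/\|\Sigma\|=1/\|\Sigma\|$. The two agree when the occupied directions have equal variance.

### 3.2 Equilibria and stability

Since $\partial_\kappa R_\kappa(x)=C_\kappa(x)x$, the gap between the two self-retrieval scores is

$$\gamma(x):=\langle x,R_a(x)-R_b(x)\rangle=\int_b^a x^\top C_\kappa(x)x\,d\kappa\ \ge0 .$$

The measure $\mu$ is an *equilibrium* when

$$R_a(x)-R_b(x)=\gamma(x)\,x\qquad(x\in\operatorname{supp}\mu).\tag{2}$$

Put $D=p_a-p_b$, $D'=ap_a-bp_b$ and $w(x)=\Pi_xR_b(x)$, and define

$$B(x)=\Pi_x\big(aC_a(x)-bC_b(x)\big)\Pi_x,\qquad H(x)=B(x)-\gamma(x)\Pi_x .$$

Displace every point by a tangent field $u$. The first variation of $R_\kappa(x)$ is

$$\kappa C_\kappa(x)u(x)+\int p_\kappa\big[u(y)+\kappa(y-R_\kappa(x))\langle x,u(y)\rangle\big]d\mu(y).$$

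By (2), the variation of $\Pi_x$ contributes $-\gamma u$, and $\Pi_xR_a=w$ on the support. The linearization of (1) on square-integrable tangent fields is therefore

$$Ju(x)=H(x)u(x)+\Pi_x\!\int D\,u(y)\,d\mu(y)+\int D'\,\big(\Pi_xy-w(x)\big)\langle x,u(y)\rangle\,d\mu(y).\tag{3}$$

Images that share a representation $x$ can also move apart with zero mean displacement. This leaves the memory unchanged to first order, so such a displacement evolves under $H(x)$ alone.

**Definition 1 (Stability).** *An equilibrium is* weakly stable *if the spectrum of $J$ lies in $\{\operatorname{Re}\zeta\le0\}$. It is* stable *if, in addition, $H(x)\preceq0$ on $\operatorname{supp}\mu$.*

Both notions allow neutral modes. A finite batch whose Jacobian has no eigenvalue with positive real part is weakly stable. It is stable if, moreover, each representation is shared by at least two images. For a measure without atoms the two notions coincide, because $J-H$ is compact and the whole spectrum of $H$ is essential.

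### 3.3 Zero and positive temperature

At $\tau=0$ the sharper retrieval returns the query, and (1) becomes $\dot x=-\Pi_xR_b(x)$. The operator that governs splitting is then $H(x)=\langle x,R_b(x)\rangle\Pi_x-b\,\Pi_xC_b(x)\Pi_x$. The following observation is a version of Corollary 6(ii) of the DMR paper without its independence assumption.

**Proposition 1.** *At $\tau=0$, every stable equilibrium has rank $d$.*

A positive temperature reverses this conclusion in high dimension. Put

$$L=(2+a)\Big(1+\frac1{a-b}\Big)e^{b}.$$

For fixed $T$, this factor is $O(1/\tau)$ as $\tau\to0$.

**Theorem 1 (Rank ceiling).** *There is an absolute constant $c$ such that the following hold for all $0<\tau<T<\infty$ and all $d$.*

***(i)*** *Every stable equilibrium has rank at most $(Le^{1/\tau})^c$. If its mean is zero, its rank is at most $L^ce^{2/\tau}$.*

***(ii)*** *Every stable equilibrium has intrinsic dimension at most $L^ce^{1/\tau}$. Every weakly stable equilibrium has intrinsic dimension at most $L^ce^{1/\tau}\log(2d)$.*

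***(iii)*** *The uniform measure on a centered regular simplex of rank $n\le d$ is a stable equilibrium whenever $n=1$ or*

$$n\le n_*:=\frac{\tau e^{1/\tau}-Te^{1/T}}{T-\tau}.$$

The upper bounds come from three steps. Appendix B shows that stability against splitting ties the rank to the top eigenvalue of the covariance. Appendix C bounds traces of a stable operator by its non-self-adjoint part. Appendix D shows that a small top eigenvalue violates this bound. Appendix E combines these steps and proves the remaining statements.

## 4 Consequences

**The exponent $1/\tau$ is exact.** A simplex of rank $n$ has intrinsic dimension $n$. Fix $T$ and take suprema over all stable equilibria in all dimensions. As $\tau\to0$, Theorem 1 gives

$$\log\sup\frac1{\|\Sigma\|}=\frac1\tau+O\Big(\log\frac1\tau\Big),\qquad \log\sup\operatorname{rank}\Sigma=\Theta\Big(\frac1\tau\Big).$$

**A larger batch does not restore isotropy.** For a smooth flow on a compact manifold, the initial points that converge to equilibria with an eigenvalue of positive real part form a null set. This is a standard consequence of the center-stable manifold theorem (Shub, 1987, Theorem III.7). Hence, for every batch size and almost every initial batch, either (1) does not converge or its limit satisfies

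$$\|\Sigma\|\ \ge\ \frac{e^{-1/\tau}}{L^c\log(2d)}.$$

An isotropic limit would have $\|\Sigma\|=1/d$.

**Retrieval specificity fails for every $0<\tau<T$.** Grade L1 of the DMR paper asks that empty directions grow at every degenerate configuration. By Theorem 1(iii), two antipodal clusters of equal mass violate it in every dimension $d\ge2$. By Theorem 1(i), once $d$ exceeds the ceiling, *all* stable equilibria are degenerate.

## 5 Conclusion

With a memory derived from the current representations, two positive temperatures can stably hold only a bounded number of directions. The sharper temperature sets the scale $e^{1/\tau}$, and regular simplices attain it up to powers of $\tau$. The ceiling disappears at $\tau=0$. Appendix F states what remains open.

## A Notation and dimension-free estimates

### A.1 Notation

In Appendices A, B and D, $\mu$ is an equilibrium of rank $n\ge2$. By (3), $J$ preserves both the fields with values in the span of the support and the fields orthogonal to that span. Restricting to the span therefore preserves both notions of stability, and we take the ambient space to be $\mathbb R^n$.

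Let $m$ and $C$ be the mean and covariance of $\mu$, and put

$$\sigma^2=\operatorname{tr}C=1-|m|^2>0,\qquad\lambda=\|C\|,\qquad\delta=\frac{e^a\lambda}{\sigma^2}\ \ge\ \frac{e^a}{n}.$$

Let $v=m/|m|$, or any unit vector if $m=0$. Then

$$\int|x-v|^2d\mu=2(1-|m|)\le2\sigma^2.\tag{4}$$

Put $\Lambda=Le^{a|m|}\ge2$. We write $X\lesssim Y$ when $X\le\Lambda^{c}Y$ for an absolute constant $c$, and we use $O(Y)$ in the same sense. Absolute constants and the quantities $a$, $e^b$, $e^{a|m|}$ and $1/(a-b)$ are all $\lesssim1$. Factors of $e^a$ are tracked explicitly. The norms $\|\cdot\|_q$ are Schatten norms, so $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm.

For a unit vector $x$, let

$$\ell_x(\kappa)=\log\int e^{\kappa\langle x,y-m\rangle}d\mu(y).$$

Then $\ell_x(0)=\ell_x'(0)=0$ and $\ell_x''(\kappa)=x^\top C_\kappa(x)x$. Thus $\ell_x$ is non-negative, non-decreasing and convex on $[0,\infty)$, and $\gamma(x)=\ell_x'(a)-\ell_x'(b)$.

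### A.2 Tame kernels

A function from the sphere to a Hilbert space is *tame* if its supremum norm and its Lipschitz constant are $\lesssim1$. A kernel is *tame* if it equals $\langle f(x),h(y)\rangle$ with $f$ and $h$ tame. Direct sums and tensor products show that a bounded number of sums and products preserves tameness.

The following functions are tame for $0\le\kappa\le a$.

- **The function $1/Z_\kappa$.** On the unit ball, Jensen's inequality gives $Z_\kappa\ge e^{-a|m|}$, and $|\nabla\log Z_\kappa|\le a$.
- **The field $w$.** We have $|R_b|\le1$, and the Jacobian $bC_b$ of $R_b$ has norm at most $b$.
- **The feature map** $\psi_\kappa(x)=e^{-\kappa/2}\bigoplus_{k\ge0}(\kappa^k/k!)^{1/2}x^{\otimes k}$. It satisfies $\langle\psi_\kappa(x),\psi_\kappa(y)\rangle=e^{\kappa(\langle x,y\rangle-1)}$, so $|\psi_\kappa|=1$ and $|\psi_\kappa(x)-\psi_\kappa(y)|^2\le\kappa|x-y|^2$.

Consequently $e^{-a}D$ and $e^{-a}D'$ are tame kernels.

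**Lemma 1.** *Let $\pi$ be a measure with $d\pi/d\mu\lesssim1$. Let $\varphi_1,\varphi_2,\dots$ be orthonormal in $L^2(\pi)$ and orthogonal to a 1-Lipschitz function $\varphi_0$ with $\varphi_0(v)=1$. Every tame kernel $F$ satisfies*

$$\Big|\sum_{i\ge1}\iint\varphi_i(x)F(x,y)\varphi_i(y)\,d\pi(x)\,d\pi(y)\Big|\lesssim\sigma^2 .$$

*Proof.* For tame $f$ we have $|f(x)-f(v)\varphi_0(x)|\lesssim|x-v|$. Bessel's inequality and (4) give

$$\sum_{i\ge1}\Big|\int f\varphi_i\,d\pi\Big|^2\le\int|f-f(v)\varphi_0|^2d\pi\lesssim\sigma^2.$$

Apply this to both factors of $F$ and use the Cauchy–Schwarz inequality. □

Finally, (2) says that every linear function $\varphi$ satisfies

$$\int D(x,y)\varphi(y)\,d\mu(y)=\gamma(x)\varphi(x)\qquad(x\in\operatorname{supp}\mu).\tag{5}$$

The linear functions form an $n$-dimensional subspace of $L^2(\mu)$.

## B Stability against splitting

**Lemma 2 (Lower bound on the score gap).** *If $H(x)\preceq0$, then $\lambda\lesssim\gamma(x)$.*

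*Proof.* Fix $x$ and omit it from the notation. Since $e^{-2\kappa}\le p_\kappa\le e^{2\kappa}$, and a variance is a minimum over centers,

$$e^{-2\kappa}C\preceq C_\kappa\preceq e^{2\kappa}C .$$

Integrating the lower bound over $[b,\min(a,b+1)]$ gives $x^\top Cx\lesssim\gamma$. Integrating the upper bound over $[0,b]$ then gives $\ell'(b)\lesssim\gamma$. Hence, for $0\le\kappa\le a$,

$$\ell(\kappa)\le a\ell'(a)=a\big(\gamma+\ell'(b)\big)\lesssim\gamma .$$

This controls the Hellinger distance between $p_\kappa\mu$ and $\mu$:

$$\int(\sqrt{p_\kappa}-1)^2d\mu=2-2e^{\ell(\kappa/2)-\ell(\kappa)/2}\le\ell(\kappa)\lesssim\gamma .$$

For a unit vector $\xi$, put

$$s_\kappa(\xi)=(\xi^\top C_\kappa\xi)^{1/2}=\min_{|r|\le1}\big\|(\langle\xi,\cdot\rangle-r)\sqrt{p_\kappa}\big\|_{L^2(\mu)}.$$

As $|\langle\xi,y\rangle-r|\le2$, the triangle inequality gives $|s_\kappa(\xi)-s_0(\xi)|\lesssim\sqrt\gamma$.

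For $\xi\perp x$, the hypothesis reads $as_a(\xi)^2\le bs_b(\xi)^2+\gamma$. Thus $\sqrt a\,s_a(\xi)\le\sqrt b\,s_b(\xi)+\sqrt\gamma$, and so

$$(\sqrt a-\sqrt b)\,s_0(\xi)\lesssim\sqrt\gamma .$$

Since $1/(\sqrt a-\sqrt b)\le2\sqrt a/(a-b)\lesssim1$, we obtain $s_0(\xi)\lesssim\sqrt\gamma$. We already know that $s_0(x)\lesssim\sqrt\gamma$. Decomposing a top eigenvector of $C$ along $x$ and $x^\perp$ finishes the proof. □

**Lemma 3 (Rank and top eigenvalue).** *A stable equilibrium satisfies $n\lesssim e^{2a}/\delta$.*

*Proof.* Choose linear functions $\varphi_1,\dots,\varphi_{n-1}$ that have mean zero and are orthonormal in $L^2(\mu)$. Use Lemma 2, then (5), then Lemma 1 with $\varphi_0=1$:

$$(n-1)\lambda\lesssim\sum_i\int\gamma\varphi_i^2\,d\mu=\sum_i\iint\varphi_i(x)D(x,y)\varphi_i(y)\,d\mu\,d\mu\lesssim e^a\sigma^2 .$$

Substitute $\lambda=e^{-a}\delta\sigma^2$ and use $n\le2(n-1)$. □

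## C A trace inequality for stable operators

**Lemma 4.** *Let $A=S+E$ act on a Hilbert space, with $S$ bounded and self-adjoint and $E$ of trace class. Suppose the spectrum of $A$ lies in $\{\operatorname{Re}\zeta\le0\}$. If $0\preceq G\preceq I$ has rank at most $r$, where $r\ge1$, then*

$$\operatorname{Re}\operatorname{tr}(AG)\le8\,(2+\log r)\,\|E\|_1 .$$

*Proof.* Complexify, and first suppose that the dimension is finite. In a Schur basis, $A=\Delta+N$ with $\Delta$ diagonal and $N$ strictly upper triangular. Then $\operatorname{Re}\operatorname{tr}(\Delta G)\le0$.

In the same basis write $G=G_0+U+U^*$, with $G_0$ diagonal and $U$ strictly upper triangular. Put $X=U-U^*$ and $Y=U+U^*$. Then

$$2\operatorname{Re}\operatorname{tr}(NG)=\operatorname{tr}(NU^*+N^*U)=-\operatorname{tr}\big((A-A^*)X\big)\le2\|E\|_1\|X\| .$$

Choose an even integer $q\ge2$ with $\log r\le q\le2+\log r$. Since $X+Y=2U$ is nilpotent, $\operatorname{tr}(X+Y)^q=0$. Expand the power and apply Hölder's inequality to every term except $X^q$:

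$$\|X\|_q^q=|\operatorname{tr}X^q|\le(\|X\|_q+\|Y\|_q)^q-\|X\|_q^q .$$

Thus $(2^{1/q}-1)\|X\|_q\le\|Y\|_q\le2\|G\|_q\le2r^{1/q}\le2e$. It follows that $\|X\|\le2eq/\log2\le8q$, which proves the finite-dimensional case.

In general, fix $\varepsilon>0$. Approximate $S$ in norm by a self-adjoint $S'$ with finite spectrum, and $E$ in trace norm by a finite-rank $E'$. By upper semicontinuity of the spectrum, $S'+E'-\varepsilon I$ has its spectrum in the left half-plane once the approximations are close enough.

The images of the ranges of $E'$, $E'^*$ and $G$ under the spectral projections of $S'$ span a finite-dimensional subspace. This subspace reduces $S'+E'$ and contains the range of $G$. Apply the finite-dimensional case there, and let the approximation errors and $\varepsilon$ tend to zero. □

## D Instability of a spread-out equilibrium

**Proposition 2.** *A weakly stable equilibrium of rank $n\ge2$ satisfies*

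$$1\lesssim\big(\delta+|m|\sqrt{e^a\delta}\,\big)\log n .\tag{6}$$

The statement is trivial for $\delta>1$. The rest of this appendix proves it for $\delta\le1$.

### D.1 The two normalizations

We have $\langle x,y-m\rangle\le1+|m|$ and $\ell_x\ge0$, so $p_\kappa\le e^{\kappa(1+|m|)}$. Uniformly in $x$ and in $0\le\kappa\le a$, this gives

$$\|C_\kappa(x)\|\lesssim e^a\lambda=\delta\sigma^2,\qquad|R_\kappa(x)-m|\lesssim\delta\sigma^2,\qquad0\le e^{\ell_x(a)}-1\lesssim\delta\sigma^2.\tag{7}$$

The second bound integrates the first over $\kappa$. The third uses $e^s\le1+s+\tfrac12s^2e^{\max(s,0)}$ with $s=a\langle x,y-m\rangle$.

In particular, $Z_a=e^{a\langle x,m\rangle+\ell_x(a)}\lesssim1$. Put $\nu=Z_a\mu$, and let $\mathcal H$ be the space of tangent fields with the inner product of $L^2(\nu)$. This equivalent norm does not change the spectrum of $J$.

Define

$$\omega(x)=\frac{Z_a(x)}{Z_b(x)}=e^{(a-b)\langle x,m\rangle}e^{\ell_x(a)-\ell_x(b)},\qquad\omega_0=e^{(a-b)|m|^2}.$$

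By (7), $|\omega(x)-\omega_0|\lesssim|\langle x-m,m\rangle|+\delta\sigma^2$. For $\kappa\le b$ we have $\|C_\kappa\|\le e^{2b}\lambda$, so $|R_b-m|\lesssim\lambda$. Also $|\Pi_xm|\le|m|\,|x-v|$. Together with (4), these bounds give

$$\|\omega-\omega_0\|_{L^2(\nu)}\lesssim|m|\sqrt\lambda+\delta\sigma^2,\qquad\|w\|_{L^2(\nu)}\lesssim|m|\sigma+\lambda.\tag{8}$$

### D.2 Removing rotations

This step keeps the estimates proportional to $\sigma^2$, so that they also apply near a point collapse.

For $\xi\in\mathbb R^n$, the field $W_x\xi=\langle v,x\rangle\xi-\langle\xi,x\rangle v$ is an infinitesimal rotation. Rotations map equilibria to equilibria, so these fields lie in $\ker J$. Let $P$ be the orthogonal projection of $\mathcal H$ onto their orthogonal complement. Then $J$ is block triangular, with diagonal blocks $0$ and $A=PJP|_{P\mathcal H}$. The spectrum of $A$ therefore lies in the closed left half-plane.

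For tame $f$, define $U_fu=\int f(y)\otimes u(y)\,d\mu(y)$. We claim that

$$\|U_fP\|_2\lesssim\sigma\sqrt n.\tag{9}$$

Put $h=f/Z_a$, which is tame. If $u\in P\mathcal H$, then $\int W_y^\top u(y)\,d\nu=0$, and so

$$U_fu=\int\big[h(y)\otimes u(y)-h(v)\otimes W_y^\top u(y)\big]d\nu(y).$$

For a vector $\eta\perp y$,

$$|\eta-W_y^\top\eta|\le(1-\langle v,y\rangle)|\eta|+|\langle v-y,\eta\rangle|\le2|y-v|\,|\eta| .$$

The integrand is thus a linear map of $u(y)$ with operator norm $\lesssim|y-v|$. Its Hilbert–Schmidt norm is $\lesssim\sqrt n\,|y-v|$. Squaring, integrating and using (4) proves (9).

### D.3 The non-self-adjoint part

By (3), $J=H+K_a-K_b-K'$, where

$$K_\kappa u(x)=\frac{\Pi_x}{Z_\kappa(x)}\int e^{\kappa\langle x,y\rangle}\big[u(y)+\kappa y\langle x,u(y)\rangle\big]d\mu(y),\qquad K'u(x)=w(x)\int D'\langle x,u(y)\rangle\,d\mu(y).$$

The bilinear form

$$\iint e^{\kappa\langle x,y\rangle}\big[\langle u'(x),u(y)\rangle+\kappa\langle u'(x),y\rangle\langle x,u(y)\rangle\big]d\mu\,d\mu$$

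is symmetric in $u$ and $u'$. Hence $K_a$ and $S_b:=\omega^{-1}K_b$ are self-adjoint on $\mathcal H$. So $J=S+E$, with $S$ self-adjoint and

$$S=H+K_a-\omega_0S_b,\qquad E=-(\omega-\omega_0)S_b-K' .$$

We bound $EP$ by factoring its terms into products of two Hilbert–Schmidt operators.

**The first term.** The vector $S_bu(x)$ is $e^bZ_a(x)^{-1}\Pi_x$ applied to the sum of two vectors. One is $U_{\psi_b}u$ contracted with $\psi_b(x)$ in its first slot. The other is $b\,U_{\psi_b\otimes\mathrm{id}}u$ contracted with $\psi_b(x)$ in its first slot and with $x$ in its third. Each contraction maps into $\mathbb R^n$ with norm at most one, so its Hilbert–Schmidt norm is at most $\sqrt n$. By (9),

$$\|(\omega-\omega_0)S_bP\|_1\lesssim n\sigma\,\|\omega-\omega_0\|_{L^2(\nu)} .$$

**The second term.** The vector $K'u(x)$ is the difference, between $\kappa=a$ and $\kappa=b$, of

$$\kappa e^\kappa Z_\kappa(x)^{-1}\,w(x)\,\big\langle\psi_\kappa(x)\otimes x,\ U_{\psi_\kappa}u\big\rangle .$$

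For each $x$, the map applied to $U_{\psi_\kappa}u$ has rank at most one and norm $\lesssim e^a|w(x)|$. By (9),

$$\|K'P\|_1\lesssim e^a\sigma\sqrt n\,\|w\|_{L^2(\nu)} .$$

Insert (8), and use $\lambda=e^{-a}\delta\sigma^2$, $\sigma\le1$ and $n^{-1/2}\le\sqrt{e^{-a}\delta}$. The result is

$$\|EP\|_1\lesssim n\sigma^2\big(\delta+|m|\sqrt{e^a\delta}\,\big).\tag{10}$$

### D.4 The trace over linear deformations

Choose linear functions $\varphi_1,\dots,\varphi_{n-1}$ that are orthonormal in $L^2(\nu)$ and orthogonal there to $\varphi_0=\langle v,\cdot\rangle$. Choose an orthonormal basis $\xi_1,\dots,\xi_{n-1}$ of $v^\perp$. Put

$$u_{ij}(x)=\varphi_i(x)\Pi_x\xi_j,\qquad G=\sum_{i,j}u_{ij}u_{ij}^* .$$

Bessel's inequality gives $0\preceq G\preceq I$, and $G$ has rank at most $n^2$. For every $\xi$,

$$\langle u_{ij},W\xi\rangle_{\mathcal H}=\langle\xi_j,\xi\rangle\int\varphi_i\varphi_0\,d\nu-\langle\xi_j,v\rangle\int\varphi_i(x)\langle\xi,x\rangle\,d\nu=0 .$$

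Thus $u_{ij}\in P\mathcal H$, and $\operatorname{tr}(AG)=\sum_{i,j}\langle u_{ij},Ju_{ij}\rangle_{\mathcal H}$.

Insert $u(y)=\varphi(y)(\xi-\langle\xi,y\rangle y)$ into (3), with $\varphi$ linear. By (5), the term $\Pi_x\xi\int D\varphi\,d\mu$ cancels the damping $-\gamma u$ exactly. What remains is

$$Ju(x)=\varphi(x)B(x)\xi+\int\varphi(y)\Big[-D\langle\xi,y\rangle\Pi_xy+D'\langle\xi,\Pi_yx\rangle\big(\Pi_xy-w(x)\big)\Big]d\mu(y).$$

Pair this with $u$ and sum over $i$ and $j$, using $\sum_j\xi_j\xi_j^\top=\Pi_v$:

$$\operatorname{tr}(AG)=\sum_i\int\varphi_i^2\operatorname{tr}(\Pi_vB)\,d\nu+\sum_i\iint\varphi_i(x)\frac{F(x,y)}{Z_a(y)}\varphi_i(y)\,d\nu\,d\nu,\tag{11}$$

where

$$F(x,y)=-D\,\langle\Pi_vy,\Pi_xy\rangle+D'\,\langle\Pi_xy-w(x),\Pi_v\Pi_yx\rangle .$$

The two inner products in $F$ are fixed polynomials in $\langle x,y\rangle$, $\langle x,v\rangle$, $\langle y,v\rangle$, $\langle w(x),y\rangle$ and $\langle w(x),v\rangle$. Hence $e^{-a}F/Z_a(y)$ is tame. By Lemma 1, the second sum in (11) is $O(e^a\sigma^2)$. Since $e^a\le n\delta$, it is $O(n\delta\sigma^2)$.

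For the first sum, (7) gives $\operatorname{tr}C_\kappa=1-|R_\kappa|^2=\sigma^2+O(\delta\sigma^2)$. Each of the projections $\Pi_x$ and $\Pi_v$ removes at most $\|C_a\|$ from the trace of $C_a$. Therefore

$$\operatorname{tr}(\Pi_vB)\ge a\big(\operatorname{tr}C_a-2\|C_a\|\big)-b\operatorname{tr}C_b\ge(a-b)\sigma^2-O(\delta\sigma^2).$$

Combining the two sums,

$$\operatorname{tr}(AG)\ge(a-b)(n-1)\sigma^2-O(n\delta\sigma^2).\tag{12}$$

Lemma 4, applied to $A=PSP+PEP$ on $P\mathcal H$, bounds the same trace above by $16(1+\log n)\|EP\|_1$. Compare this with (10) and (12), and divide by $(a-b)(n-1)\sigma^2$. This proves (6). □

## E Proofs of the main statements

**Proof of Theorem 1(i).** Rank one needs no argument, so let $n\ge2$. Put $M=e^{2a}(1+e^a|m|^2)$. If $\delta>1$, Lemma 3 gives $n\lesssim M$.

If $\delta\le1$, then $\delta\le\sqrt\delta$, and (6) gives $1/\delta\lesssim(1+e^a|m|^2)\log^2n$. Lemma 3 now yields

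$$n\lesssim M\log^2n .$$

Since $\log^2n\le16\sqrt n$, we get $\sqrt n\lesssim M\le2e^{3a}$. Taking logarithms shows that $\log n\lesssim1$, so again $n\lesssim M$.

In general $\Lambda\le Le^a$, which gives the first bound. When $m=0$ we have $\Lambda=L$ and $M=e^{2a}$, which gives the second. □

**Proof of Theorem 1(ii).** Again let $n\ge2$. From $\Sigma=C+mm^\top$ we have $\|\Sigma\|\ge\max(\lambda,|m|^2)$. If $|m|\ge1/(2+a)$, then $1/\|\Sigma\|\le L^2$ and we are done.

Otherwise $\Lambda\le eL$ and $\sigma^2\ge3/4$. Both $\delta$ and $|m|\sqrt{e^a\delta}$ are then at most $\frac43e^a\|\Sigma\|$. Proposition 2 gives

$$1/\|\Sigma\|\le L^ce^a\log n$$

with $c$ absolute. This proves the weakly stable case, since $n\le d$. For a stable equilibrium, part (i) bounds $\log n$ by an absolute power of $L$. □

**Proof of Theorem 1(iii).** Let $x_0,\dots,x_n$ be the vertices, so that $\sum_ix_i=0$ and $\langle x_i,x_j\rangle=-1/n$ for $i\ne j$. Put $s=1+1/n$. A vertex gives each other vertex the addressing weight $q_\kappa=1/(e^{\kappa s}+n)$. Hence

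$$R_\kappa(x_i)=\big(1-(n+1)q_\kappa\big)x_i .$$

The simplex is therefore an equilibrium, with $w=0$ at its vertices.

Put $\alpha=q_b-q_a>0$ and $\alpha'=bq_b-aq_a$, and write $\Pi_i=\Pi_{x_i}$. Then

$$H(x_i)=-(n+1)\alpha\,\Pi_i-\alpha'\sum_j\Pi_ix_jx_j^\top\Pi_i ,$$

and (3) becomes

$$(Ju)_i=-\alpha\,\Pi_i\sum_ju_j-\alpha'\sum_j\Pi_ix_j\big(\langle x_j,u_i\rangle+\langle x_i,u_j\rangle\big).$$

Consequently

$$\sum_i\langle u_i,(Ju)_i\rangle=-\alpha\Big|\sum_iu_i\Big|^2-\alpha'\sum_{i<j}\big(\langle x_j,u_i\rangle+\langle x_i,u_j\rangle\big)^2 .$$

Both stability conditions hold if $\alpha'\ge0$. They also hold if $n=1$, because every $\Pi_ix_j$ then vanishes.

The condition $\alpha'\ge0$ is equivalent to $n(a-b)\le be^{as}-ae^{bs}$. The right side increases with $s\ge0$, and $s>1$. It therefore suffices that $n\le(be^a-ae^b)/(a-b)=n_*$. □

**Proof of Proposition 1.** Suppose that $\xi\ne0$ is orthogonal to the support. Then $H(x)\xi=\langle x,R_b(x)\rangle\xi$ on the support. Moreover,

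$$\int Z_b(x)\langle x,R_b(x)\rangle\,d\mu=\sum_{k\ge0}\frac{b^k}{k!}\Big|\int x^{\otimes(k+1)}d\mu\Big|^2\ge b\operatorname{tr}\Sigma^2>0 .$$

So $H(x)$ has a positive eigenvalue at some point of the support. □

## F Limitations

**The exponent of the exact rank.** The exponent is sharp for the intrinsic dimension. For the rank of centered equilibria at fixed $T$, we only place it between $1/\tau$ and $2/\tau$. Without centering, the upper exponent is an unoptimized multiple of $1/\tau$.

**Batches with unshared representations.** The rank bound uses $H\preceq0$ at every point of the support. A finite batch can be linearly stable without this condition at a point occupied by a single image. For such batches we prove only the weakly stable case of Theorem 1(ii).

**Moving attractors.** We prove no convergence theorem for (1). Non-reciprocal attention can sustain rotating states (Alpay & Alpay, 2026), and our bounds do not cover rotating or other non-stationary attractors.

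**Practical temperatures.** The softmax runs of the DMR paper with $\tau<T$ and a derived memory use $\tau\le0.05$. Their value of $n_*$ is far above their embedding dimension of 128, so the ceiling does not explain the effective ranks measured there. Encoder parameters, augmentation noise and learned prototypes also lie outside the model.
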